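\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Optimal almost sure rates of stochastic gradient methods]{Optimal almost sure rates of stochastic gradient methods on bounded convex sets in finite and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of a fixed convex function on a closed, bounded, convex subset $K$ of a separable Hilbert space, given unbiased subgradient estimates whose conditional moment of some order $q>2$ is at most one. Let $M(u)$ be the packing number of $K$ at scale $u$ and
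\[
r_K(n)=\frac1{\sqrt n}\ \sup_{u>0}\ u\,\sqrt{\min\{\log\log n,\ \log M(u)\}}.
\]
Our results are as follows.
\begin{enumerate}
\item Averaged projected stochastic gradient descent with steps $c/\sqrt n$ has error $O(r_K(n))$ almost surely.
\item This rate is optimal for every $K$. Given any first order method and any positive sequence $g=o(r_K)$, there is a smooth convex objective with bounded, time-dependent noise on which the error is almost surely not $O(g)$.
\item In finite dimension there is no iterated logarithm: the error of averaged stochastic gradient descent is almost surely at most $(c+o(1))/\sqrt n$. A restarted variant has error $o(n^{-1/2})$ almost surely.
\item On non-compact sets the optimal rate is $\sqrt{\log\log n/n}$. On the infinite-dimensional unit ball, this remains true if the law of the noise may depend only on the query point.
\end{enumerate}
In particular, the rate $O(n^{-1/2})$ can be attained almost surely on all such problems if and only if $\sup_u u^2\log M(u)<\infty$.
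\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a closed convex set of diameter $D\in(0,\infty)$ in a separable real Hilbert space $H$, and let $f:K\to\R$ be convex. Averaged stochastic gradient descent (SGD) starts from $X_1\in K$ and sets
\begin{equation}\label{eq sgd}
X_{n+1}=\Pi_K\Big(X_n-\frac c{\sqrt n}\,G_n\Big),\qquad \bar X_n=\frac1n\sum_{i=1}^nX_i,
\end{equation}
where $G_n$ is a noisy subgradient at $X_n$. The expected error is $O(n^{-1/2})$ in every dimension, and this is minimax optimal already on an interval \cite{NY,NJLS}. A user, however, observes one trajectory for one objective. The usual analysis of this trajectory contains a martingale term, and the law of the iterated logarithm gives the almost sure rate $O(\sqrt{\log\log n/n})$. We determine when the additional factor is really present, and whether another algorithm could avoid it.

Our starting point is the work of Siegel and Wojtowytsch \cite{SW}. They found that the gradient flow of a \emph{fixed} convex function obeys a stronger decay law in $\R^d$ than in a general Hilbert space, although the worst case bounds agree. They also used summability to prove almost sure convergence of SGD with multiplicative noise. When the noise does not vanish at the minimum, these two themes meet: the almost sure rate itself depends on the dimension, and the difference persists when all first order methods are allowed.

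Let $M(u)\le\infty$ be the largest number of points in $K$ with mutual distances greater than $u$, and put
\begin{equation}\label{eq Lambda}
\Lambda(\ell)=\sup_{u>0}\ u\sqrt{\min\{\ell,\log M(u)\}},\qquad r_K(n)=\frac{\Lambda(\log\log n)}{\sqrt n}\quad(n\ge16).
\end{equation}
For unbiased estimates with a conditional moment of order $q>2$ bounded by one, we establish the following.
\begin{enumerate}
\item The iteration \eqref{eq sgd} satisfies $f(\bar X_n)-\min f=O(r_K(n))$ almost surely (Theorem \ref{thm sgd}). The step size does not have to be adapted to $K$.

\item For every $K$, no method achieves a prescribed rate $g=o(r_K)$ on all problems, even with positive probability (Theorem \ref{thm lower}). The noise in this theorem depends on time. On the infinite-dimensional unit ball, stationary noise suffices (Theorem \ref{thm stationary}).

\item In finite dimension, $\limsup_n\sqrt n\,(f(\bar X_n)-\min f)\le c$ almost surely, whatever the dimension and the diameter (Theorem \ref{thm constant}). The rate $O(n^{-1/2})$ also holds for unconstrained SGD on $\R^d$ if the set of minimizers is non-empty and bounded (Corollary \ref{cor unconstrained}).

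\item In finite dimension, SGD with restarts and truncation has error $o(n^{-1/2})$ almost surely. Here $q=2$ is allowed (Theorem \ref{thm little o}).
\end{enumerate}

If $K$ is not compact, then $M(u)=\infty$ for some $u$ and $\Lambda(\ell)\asymp\sqrt\ell$. If $K$ is compact, then $\Lambda(\ell)=o(\sqrt\ell)$. Thus the full iterated logarithm is needed exactly on non-compact sets. Compact sets give a continuum of intermediate laws:
\[
\log M(u)\asymp u^{-p}\ \text{ as }u\to0\qquad\Longrightarrow\qquad r_K(n)\asymp
\begin{cases}n^{-1/2}&p\le2,\\ n^{-1/2}(\log\log n)^{\frac12-\frac1p}&p>2.\end{cases}
\]
The limit $\Lambda(\infty)$ is the functional in Sudakov's lower bound for Gaussian processes.

The mechanism is the following. An iterated logarithm arises because each of the roughly $\log n$ dyadic time scales below $n$ offers a new opportunity for a large fluctuation. But a fluctuation around time $n$ raises the objective value only if $f$ has a long, gentle slope at a height of about $n^{-1/2}$. Every such slope uses up a piece of $K$. A fixed function therefore has slopes of length $u$ at no more than $M(u)^3$ dyadic heights, and only these scales enter the union bound. Conversely, $N$ slopes at $N$ different heights force every method to solve a change-point problem, which costs a factor $\sqrt{\log N}$.

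All results are asymptotic, and the time after which a bound holds depends on the problem and the trajectory. The upper bounds for SGD concern averages, not the last iterate. The lower bounds concern gradient oracles, whose answers are not required to be gradients of convex sample losses.

Section \ref{section sgd} contains the upper bounds and Section \ref{section lower} the lower bounds. Two standard estimates are proved in the appendix.

\subsection{Relation to earlier work}

Almost sure rates arbitrarily close to $n^{-1/2}$ in the exponent were proved for SGD on convex functions by Sebbouh, Gower and Defazio \cite{SGD}. For light-tailed noise, the rate $\sqrt{\log\log n/n}$ follows from deviation bounds as in \cite{NJLS}. The same rate is known for optimal values of sample average approximations \cite{BFW}. Near a non-degenerate minimum, the iterates obey a law of the iterated logarithm \cite{Pel}. Li, Chen and Wang \cite{LCW} characterize by a series test the overheads over $n^{-1/2}$ which SGD can guarantee uniformly in time on smooth convex objectives. Duchi and Haque \cite{DH} show that an iterated logarithm is necessary for time-uniform estimation, already on the real line. These last two results concern guarantees which are uniform over a class of problems, so they are consistent with ours.

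The closest result for fixed problems is due to Hinder and Jiang \cite{HJ}. For bounded stochastic gradients in finite dimension, they give a method with asymptotic rate $o(n^{-1/2})$ and a matching lower bound. Theorem \ref{thm little o} obtains their rate along almost every trajectory from a second moment bound alone. Other instance-dependent obstructions are studied in \cite{ZCDL,CH}. To our knowledge, the absence of the iterated logarithm for plain averaged SGD, its necessity for a fixed problem in infinite dimension, and the formula \eqref{eq Lambda} are new.

Several ingredients are borrowed. Comparing an iterate with the nearest point of a sublevel set appears in \cite{YL}, and distances between sublevel sets are studied in \cite{BDLM}. Restarts on shrinking balls come from \cite{JN} and gradient truncation from \cite{NNTJ}. Lemma \ref{lemma separated} is an elementary instance of the convexified packing of \cite{AMST}. Our change of measure follows the pattern of change-point lower bounds \cite{Lai}, and hiding random directions in high dimension is a standard device \cite{NY,WS}.

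\subsection{Setting}

Fix $q\in(2,4]$. A bound on a higher moment implies a bound on this one. A \emph{problem} on $K$ consists of a convex function $f:K\to\R$ and an oracle. The oracle prescribes the law of the answer $G_n\in H$ as a measurable function of the query $X_n\in K$ and of the earlier queries and answers. For every query and every history, we require
\begin{equation}\label{eq oracle}
\E[G_n\mid\F_n]\in\partial f(X_n),\qquad \E\big[\|G_n\|^q\mid\F_n\big]\le1 .
\end{equation}
Here $\partial f(x)=\{v: f(z)\ge f(x)+\langle v,z-x\rangle\ \forall z\in K\}$, and $\F_n$ is the information available just before $G_n$ is drawn. The oracle is \emph{stationary} if the law of $G_n$ depends only on $X_n$, and not on $n$ or the history. A \emph{method} uses a random seed and the previous answers to choose $X_n\in K$ measurably, and reports a point $Y_n\in K$ after receiving $G_n$.

By \eqref{eq oracle}, $f$ is $1$-Lipschitz. It attains its minimum because $K$ is weakly compact. We write
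\[
\Delta(x)=f(x)-\min f\in[0,D],\qquad S_\eps=\{x\in K:\Delta(x)\le\eps\}.
\]

\subsection{Technical tools}

Points on a segment show that $M(u)\ge\lceil D/u\rceil\ge2$ for $u<D$, while $M(u)=1$ for $u\ge D$. The function $\Lambda$ is non-decreasing, and for $a,\ell\ge1$,
\begin{equation}\label{eq Lambda properties}
D\sqrt{\log2}\le\Lambda(\ell)\le D\sqrt\ell,\qquad\Lambda(a\ell)\le\sqrt a\,\Lambda(\ell).
\end{equation}
We need three facts from probability. The first is from \cite{BT}.

\begin{lemma}\label{lemma exponential}
Let $\xi_i$ be real, square integrable and $\F_{i+1}$-measurable with $\E[\xi_i\mid\F_i]=0$. For $\lambda,t>0$,
\[
\P\Big(\sum_{i\le n}\xi_i>\frac\lambda2\sum_{i\le n}\big(\xi_i^2+\E[\xi_i^2\mid\F_i]\big)+t\Big)\le e^{-\lambda t}.
\]
\end{lemma}

\begin{proof}
Since $e^{x-x^2/2}\le1+x+x^2/2$ on $\R$, the exponential of $\sum_{i\le n}\big(\lambda\xi_i-\frac{\lambda^2}2(\xi_i^2+\E[\xi_i^2\mid\F_i])\big)$ is a supermartingale. Apply Markov's inequality.
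\end{proof}

\begin{lemma}\label{lemma slln}
Let $w_i\in[0,\bar w]$ be $\F_i$-measurable and $W_n=\sum_{i\le n}w_i$. Almost surely, for every $\theta>0$,
\[
\sum_{i\le n}w_i\|G_i\|^2\le(1+\theta)W_n+O(1)\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
Let $p=q/2\in(1,2]$ and $U_i=\|G_i\|^2-\E[\|G_i\|^2\mid\F_i]$. Then $\E[|U_i|^p\mid\F_i]\le2^p$ and
\[
\sum_i\frac{w_i^p}{(1+W_i)^p}\le\bar w^{p-1}\int_0^\infty\frac{ds}{(1+s)^p}<\infty .
\]
A martingale converges almost surely if the conditional $p$-th absolute moments of its increments are summable for some $p\in[1,2]$ \cite{Chow}. Hence $\sum_iw_iU_i/(1+W_i)$ converges. Summation by parts shows that $\sum_{i\le n}w_iU_i$ is $o(W_n)$ if $W_n\to\infty$ and bounded otherwise.
\end{proof}

\begin{lemma}\label{lemma kl}
For probability measures $P,Q$, an event $E$ and a number $a>1$,
\[
P(E)\log a\le\KL(P\|Q)+a\,Q(E).
\]
\end{lemma}

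\begin{proof}
Take $\varphi=(\log a)1_E$ in the inequality $\E_P\varphi\le\KL(P\|Q)+\log\E_Qe^\varphi$, and use $\log(1+x)\le x$.
\end{proof}

\section{Stochastic gradient descent}\label{section sgd}

\subsection{Sublevel sets of a fixed function: General observations}

For $j\ge1$, let $h_j\in[0,D]$ be the smallest number such that
\begin{equation}\label{eq growth}
\dist(x,S_{2^{-j}})^2\le h_j^2\,2^j\,\Delta(x)\qquad\forall\,x\in K.
\end{equation}
Thus $h_j$ is small if $f$ grows quickly away from its sublevel set at height $2^{-j}$. Any given $h_j$ may be large, but not many can be large for the same function.

\begin{lemma}\label{lemma counting}
For every $u>0$, at most $M(u)^3$ indices $j$ satisfy $h_j>u$.
\end{lemma}

\begin{proof}
We may assume that $u<D$ and $M(u)<\infty$. If $h_j>u$, there is $x_j\in K$ with
\[
\dist(x_j,S_{2^{-j}})^2>u^2\,2^j\Delta(x_j).
\]
Then $x_j\notin S_{2^{-j}}$, so $2^j\Delta(x_j)>1$. It follows that
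\[
\dist(x_j,S_{2^{-j}})>u,\qquad\Delta(x_j)\le2^{-j}D^2/u^2\le2^{b-j},\qquad\text{where }b=\lceil\log_2(D^2/u^2)\rceil.
\]
If $j$ and $j'\ge j+b$ are two such indices, then $x_{j'}\in S_{2^{-j}}$ and hence $\|x_j-x_{j'}\|>u$. Each residue class modulo $b$ therefore contains at most $M(u)$ of them. Finally, $b\le1+2\log_2M(u)\le M(u)^2$.
\end{proof}

\begin{corollary}\label{cor summable}
With the convention $e^{-\infty}=0$, we have
\[
\sum_{j\ge3}\exp\big(-4\Lambda(\log j)^2/h_j^2\big)<\infty.
\]
If $u^2\log M(u)\to0$ as $u\to0$, then also $\sum_j\exp(-\gamma/h_j^2)<\infty$ for every $\gamma>0$.
\end{corollary}

\begin{proof}
Let $a_j=\Lambda(\log j)^2/h_j^2$, let $m\ge1$ be an integer and put $u_m=\Lambda(m)/\sqrt m$. For $u>u_m$, the definition of $\Lambda$ gives $\min\{m,\log M(u)\}<m$, so $M(u)<e^m$. Letting $u\downarrow u_m$ in Lemma \ref{lemma counting}, we see that at most $e^{3m}$ indices satisfy $h_j>u_m$.

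If $a_j<m$, then $j<e^m$ or $h_j>u_m$. Hence at most $2e^{3m}$ indices satisfy $a_j<m$, and
\[
\sum_je^{-4a_j}\le\sum_{m\ge1}2e^{3m}e^{-4(m-1)}<\infty .
\]
For the second claim, the number of $j$ with $\gamma/h_j^2<m$ is at most $M(\sqrt{\gamma/m})^3=e^{o(m)}$.
\end{proof}

\subsection{Averaged stochastic gradient descent: Hilbert spaces}

For the iteration \eqref{eq sgd}, let
\[
R_n=\sum_{i\le n}\Delta(X_i),\qquad
A_n=\frac1{2c}\sum_{i\le n}\big(\sqrt i-\sqrt{i-1}\big)\dist(X_i,S_0)^2+\frac c2\sum_{i\le n}\frac{\|G_i\|^2}{\sqrt i}.
\]
By convexity, $\Delta(\bar X_n)\le R_n/n$. The first term of $A_n$ is at most $D^2\sqrt n/(2c)$. By Lemma \ref{lemma slln}, the second is almost surely at most $(c+o(1))\sqrt n$.

\begin{lemma}\label{lemma key}
Let $0<\theta<1/3$, and let $n_j\to\infty$ be deterministic integers with $\sum_j\exp(-\theta\,4^{-j}n_j/h_j^2)<\infty$. Then, almost surely,
\[
(1-3\theta)R_{n_j}\le2\cdot2^{-j}n_j+A_{n_j}+O(1)\qquad\text{as }j\to\infty.
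\]
\end{lemma}

\begin{proof}
{\bf Step 1. Distance to a sublevel set.} Fix $j$ and write $\eps=2^{-j}$, $n=n_j$ and $\eta_i=c/\sqrt i$. Let $P_i$ be the projection of $X_i$ onto $S_\eps$ and $d_i=\|X_i-P_i\|$. Since $P_i\in S_\eps\subseteq K$,
\[
d_{i+1}^2\le\|X_i-\eta_iG_i-P_i\|^2=d_i^2-2\eta_i\langle G_i,X_i-P_i\rangle+\eta_i^2\|G_i\|^2 .
\]
Divide by $2\eta_i$, sum by parts and use $d_i\le\dist(X_i,S_0)$. This gives $\sum_{i\le n}\langle G_i,X_i-P_i\rangle\le A_n$. By \eqref{eq oracle}, $\Delta(X_i)-\eps\le\langle\E[G_i\mid\F_i],X_i-P_i\rangle$. Therefore
\begin{equation}\label{eq basic}
R_n\le n\eps+A_n+\sum_{i\le n}\xi_i,\qquad\xi_i=\big\langle\E[G_i\mid\F_i]-G_i,\ X_i-P_i\big\rangle .
\end{equation}

{\bf Step 2. The martingale.} If $h_j=0$, all $\xi_i$ vanish. Otherwise \eqref{eq growth} yields
\[
\xi_i^2+\E[\xi_i^2\mid\F_i]\le d_i^2\big(2\|G_i\|^2+3\big)\le\frac{h_j^2}\eps\,\Delta(X_i)\big(2\|G_i\|^2+3\big).
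\]
Apply Lemma \ref{lemma exponential} with $\lambda=\theta\eps/h_j^2$ and $t=n\eps$. Outside an event of probability at most $\exp(-\theta n\eps^2/h_j^2)$,
\[
\sum_{i\le n}\xi_i\le n\eps+\frac\theta2\sum_{i\le n}\Delta(X_i)\big(2\|G_i\|^2+3\big).
\]
By the Borel--Cantelli lemma, this holds almost surely for all large $j$. The summands on the right do not depend on $j$. By Lemma \ref{lemma slln} with $w_i=\Delta(X_i)$, their sum is at most $6R_n+O(1)$. Substituting into \eqref{eq basic} finishes the proof.
\end{proof}

\begin{theorem}\label{thm sgd}
For every problem on $K$ and every $c>0$, the iteration \eqref{eq sgd} almost surely satisfies
\[
\Delta(\bar X_n)\le\frac{R_n}n\le\frac{41\,\Lambda(\log\log n)+3D^2/c+5c}{\sqrt n}
\]
for all sufficiently large $n$. In particular, $\Delta(\bar X_n)=O(r_K(n))$ almost surely.
\end{theorem}

\begin{proof}
Take $\theta=1/6$ and $n_j=\lceil24\cdot4^j\Lambda(\log j)^2\rceil$ for $j\ge3$. Corollary \ref{cor summable} verifies the hypothesis of Lemma \ref{lemma key}. For large $j$ we have $2^{-j}n_j\le5\Lambda(\log j)\sqrt{n_j}$, so almost surely
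\[
R_{n_j}\le\big(20\,\Lambda(\log j)+D^2/c+2c+o(1)\big)\sqrt{n_j}.
\]
By \eqref{eq Lambda properties}, $n_j/n_{j-1}\to4$. If $n_{j-1}<n\le n_j$ and $j$ is large, then $\sqrt{n_j}\le(2+o(1))\sqrt n$ and $j\le\log n$. The claim follows from $R_n\le R_{n_j}$.
\end{proof}

\subsection{Averaged stochastic gradient descent: Finite dimension}

In $\R^d$ we have $M(u)\le(1+2D/u)^d$, so $\Lambda$ is bounded. In fact, neither the martingale nor the diameter contributes to the leading constant.

\begin{theorem}\label{thm constant}
Assume that $K\subset\R^d$ or, more generally, that $u^2\log M(u)\to0$ as $u\to0$. For every problem on $K$, the iteration \eqref{eq sgd} almost surely satisfies
\[
\limsup_{n\to\infty}\sqrt n\,\Delta(\bar X_n)\le\limsup_{n\to\infty}\frac{R_n}{\sqrt n}\le c .
\]
\end{theorem}

\begin{proof}
{\bf Step 1.} The set $K$ is compact and $\Lambda$ is bounded. By Theorem \ref{thm sgd}, $R_n=O(\sqrt n)$ and hence $\sum_{i\le n}\Delta(X_i)/\sqrt i=O(\log n)$ almost surely. By compactness, for each $\delta>0$ there is $C_\delta$ such that $\dist(x,S_0)^2\le\delta+C_\delta\Delta(x)$ on $K$. The first term of $A_n$ is therefore $o(\sqrt n)$, and $A_n\le(c+o(1))\sqrt n$.

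{\bf Step 2.} Fix $\theta\in(0,1/3)$. By Corollary \ref{cor summable}, Lemma \ref{lemma key} applies to $n_j=\lceil\gamma4^j\rceil$ for every $\gamma>0$. It gives
\[
\limsup_{j\to\infty}\frac{R_{n_j}}{\sqrt{n_j}}\le\frac{c+2\sqrt\gamma}{1-3\theta}.
\]
Use this for the finitely many values $\gamma=\theta(1+\theta)^k\le4\theta$ with $k\ge0$. For each large $n$, one of the resulting times lies in $[n,(1+\theta)n+1]$. Thus, almost surely,
\[
\limsup_{n\to\infty}\frac{R_n}{\sqrt n}\le\sqrt{1+\theta}\ \frac{c+4\sqrt\theta}{1-3\theta}.
\]
Let $\theta\to0$ along a sequence.
\end{proof}

\begin{example}
The constant in the bound on $R_n$ is optimal. Let $f(x)=|x|$ on $[-1,1]$, with $G_i=1$ if $X_i\ge0$ and $G_i=-1$ otherwise. For large $i$ and $\eta_i=c/\sqrt i$, we have $|X_{i+1}|\le\eta_i$ and $|X_i|=(X_i^2-X_{i+1}^2)/(2\eta_i)+\eta_i/2$. Summing gives $R_n=c\sqrt n+O(1)$.
\end{example}

The projection can be removed. The moment condition below covers Lipschitz objectives and objectives with Lipschitz gradient. It allows both additive and multiplicative noise.

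\begin{corollary}\label{cor unconstrained}
Let $f:\R^d\to\R$ be convex with a non-empty, bounded set of minimizers. Assume that an oracle on $\R^d$ satisfies
\[
\E[G_n\mid\F_n]\in\partial f(X_n),\qquad\E[\|G_n\|^q\mid\F_n]\le C\,(1+\Delta(X_n))^{q/2}
\]
with $q>2$. Then the iteration $X_{n+1}=X_n-cn^{-1/2}G_n$ satisfies $\Delta(\bar X_n)=O(n^{-1/2})$ almost surely.
\end{corollary}

\begin{proof}
The iterates are almost surely bounded by Lemma \ref{lemma bounded}. On the event $\sup_n\|X_n\|\le k$, they coincide with the iterates projected onto the ball of radius $k$. On this ball, \eqref{eq oracle} holds after dividing $f$ and $G_n$ by a constant. Apply Theorem \ref{thm sgd} for each integer $k$.
\end{proof}

\subsection{Restarts: Finite dimension}

The constant $c$ in Theorem \ref{thm constant} can be chosen arbitrarily small. Restarts allow us to replace it by zero.

\begin{theorem}\label{thm little o}
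Let $K\subset\R^d$. There is a method such that $\sqrt n\,\Delta(Y_n)\to0$ almost surely for every problem on $K$, even if \eqref{eq oracle} holds only with $q=2$.
\end{theorem}

\begin{proof}
{\bf The method.} We work in rounds $k=1,2,\dots$, each starting from the same $y_0\in K$. In round $k$, put
\[
\rho_j=2^{1-j}D,\qquad K_j=\{x\in K:\|x-y_{j-1}\|\le\rho_j\}\qquad(j=1,\dots,k).
\]
Let $y_j$ be the output of $2^{2k-j}$ steps of truncated SGD on $K_j$, started at $y_{j-1}$, as in Lemma \ref{lemma truncated}. Report $y_k$ until the next round ends. This happens by time $4^{k+2}$, so it suffices to prove that $2^k\Delta(y_k)\to0$.

{\bf Step 1. Errors within a round.} Apply Lemma \ref{lemma truncated} conditionally on the past. It gives
\[
\Delta(y_j)=\min_{K_j}\Delta+2^{-k-j/2}Z_{k,j},
\]
where $Z_{k,j}\ge0$ has moments of every order bounded uniformly in $k$ and $j$. The same is then true of $Z_k=\sum_{j\le k}2^{-j/4}Z_{k,j}$. Since $y_{j-1}\in K_j$,
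\begin{equation}\label{eq round}
\Delta(y_j)\le\min_{K_i}\Delta+2^{-k-i/4}Z_k\qquad(1\le i\le j\le k).
\end{equation}
As $K_1=K$, we obtain in particular $\Delta(y_j)\le2^{-k}Z_k$ for $j\ge1$.

{\bf Step 2. Choice of the phase.} Fix an integer $b\ge1$ and let $u_k=\max\{h_{k+b},2^{-k}\}$. Lemma \ref{lemma counting} and $M(u)\le(1+2D/u)^d$ imply $\sum_ku_k^{4d}<\infty$. By Markov's inequality, $\P(Z_k>u_k^{-1/16})\le Cu_k^{4d}$. Hence almost surely $Z_k\le u_k^{-1/16}$ for all large $k$.

Choose $i$ with $\sqrt{u_k}\le2^{-i}<2\sqrt{u_k}$. For large $k$ we have $2\le i\le k$, and \eqref{eq growth} gives
\[
\dist(y_{i-1},S_{2^{-k-b}})^2\le u_k^2\,2^bZ_k\le4D^2u_k\le\rho_i^2 .
\]
Thus $\min_{K_i}\Delta\le2^{-k-b}$, and \eqref{eq round} yields $2^k\Delta(y_k)\le2^{-b}+2u_k^{1/16}$. Since $u_k\to0$ and $b$ was arbitrary, the theorem follows.
\end{proof}

\section{Lower bounds for arbitrary methods}\label{section lower}

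\subsection{Lower bounds: General convex sets}

We first convert the entropy of $K$ into a sequence of points which can be cut off by half-spaces one after another.

\begin{lemma}\label{lemma separated}
Let $N_0\ge2$ be an integer. For all sufficiently large $\ell$, there are an integer $N\in[N_0,e^\ell]$, a number $w>0$, points $z_1,\dots,z_N\in K$ and vectors $v_1,\dots,v_N$ of norm at most one such that
\[
\langle v_i,z_i-z_j\rangle\ge4w\quad\text{for }i<j,\qquad\qquad w\sqrt{\log N}\ge\frac{\Lambda(\ell)}{74N_0}.
\]
\end{lemma}

\begin{proof}
Choose $u<D$ such that $m=\min\{\ell,\log M(u)\}$ satisfies $u\sqrt m\ge\Lambda(\ell)/2$. Then
\[
\min\{\ell,\log M(4u)\}\le\Lambda(\ell)^2/(4u)^2\le m/4<\ell .
\]
So $M(4u)\le e^{m/4}$, and at most $e^{m/4}$ closed balls of radius $4u$ cover $K$. One of them, with centre $z_0$, contains $N=\lceil e^{3m/4}\rceil$ points of $K$ with mutual distances greater than $u$. Order these by decreasing distance from $z_0$. For $i<j$,
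\[
2\langle z_i-z_0,z_i-z_j\rangle=\|z_i-z_j\|^2+\|z_i-z_0\|^2-\|z_j-z_0\|^2\ge u^2 .
\]
Take $v_i=(z_i-z_0)/(4u)$ and $w=u/32$. Then $w\sqrt{\log N}\ge\Lambda(\ell)/74$, which settles the case $N\ge N_0$.

If $N<N_0$, then $m\le\frac43\log N_0$ and $\Lambda(\ell)\le3D\sqrt{\log N_0}$. In this case, use instead $N_0$ equally spaced points on a segment of length $D/2$, with $w=D/(8N_0)$.
\end{proof}

We use the convex function
\[
\psi(t)=\int_0^t\min\{1,\max\{s,0\}\}\,ds .
\]
It vanishes for $t\le0$ and satisfies $\psi(t)\ge t-1/2$. Both $\psi$ and $\psi'$ are $1$-Lipschitz.

\begin{theorem}\label{thm lower}
Let $K$ be any closed convex set of diameter $D\in(0,\infty)$, and let $g(n)>0$ with $g(n)=o(r_K(n))$. For every method, there is a problem on $K$ such that
\[
\limsup_{n\to\infty}\frac{\Delta(Y_n)}{g(n)}=\infty\qquad\text{almost surely.}
\]
The objective is a convex function on $H$ with $1$-Lipschitz gradient, $\|G_n\|\le1$, and the law of $G_n$ depends only on $n$ and $X_n$.
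\end{theorem}

\begin{proof}
{\bf Setup.} We inductively construct times $0=T_0<T_1<\dots$, sets $K=K_0\supseteq K_1\supseteq\dots$ and convex functions $F_m:H\to[0,\infty)$. Each $K_m$ is a translate of a positive multiple of $K$. With $p_m=2^{-m}/(1+T_{m-1})$, we will have
\begin{equation}\label{eq stage}
F_m=0\text{ on }K_m,\qquad\sup\|\nabla F_m\|\le2^{-m-1}p_m,\qquad\operatorname{Lip}(\nabla F_m)\le2^{-m}.
\end{equation}
The sets $K_m$ have a common point by weak compactness. Hence $f=\sum_mF_m$ is a convex function with $1$-Lipschitz gradient and $\min_Kf=0$.

The oracle returns a sum $\sum_mG_n^{(m)}$ of conditionally independent, unbiased estimates of the gradients $\nabla F_m(X_n)$.
\begin{enumerate}
\item For $n\le T_{m-1}$, $G_n^{(m)}$ equals $\nabla F_m(X_n)/p_m$ with probability $p_m$, and zero otherwise.
\item For $T_{m-1}<n\le T_m$, it is the estimate of norm at most $1/2$ defined in Step 2.
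\item For $n>T_m$, it equals $\nabla F_m(X_n)$.
\end{enumerate}
Then $\|G_n\|\le1$. In stage $m$ we analyse the \emph{reduced} oracle, in which the summands of type (1) with index at least $m$ are replaced by zero. Up to time $T_m$, it does not involve $F_{m+1},F_{m+2},\dots$. However these are chosen, its run up to time $T_m$ can be coupled to the true run outside an event of probability at most
\begin{equation}\label{eq coupling}
\sum_{l\ge m}T_{l-1}p_l\le2\cdot2^{-m}.
\end{equation}

{\bf Step 1. Candidates for $F_m$.} Let $\beta=2^{-m}$. Take a large integer $n_0>T_{m-1}$ and put $\ell=\frac12\log\log n_0$. Apply Lemma \ref{lemma separated} with $N_0=\lceil e^{1/\beta}\rceil$ and rescale to $K_{m-1}$. We obtain points $z_j\in K_{m-1}$, vectors $v_j$ and $w>0$ with the separation property of the lemma, and
\[
e^{1/\beta}\le N\le\sqrt{\log n_0},\qquad w\sqrt{\log N}\ge\kappa_m\Lambda(\ell),
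\]
where $\kappa_m>0$ does not depend on $n_0$. For $1\le j\le N$, define
\[
n_j=(2N)^{2j}n_0,\qquad s_j=\frac1{16}\sqrt{\frac{\beta\log N}{n_j}},\qquad y_j(x)=2+\frac{\langle v_j,x-z_j\rangle}w,
\]
and set $T_m=n_N$. Note that $y_j(z_j)=2$ and that $y_j(z_i)\le-2$ for $i>j$. Put
\[
\phi_j^-=s_jw\,\psi(1+y_j),\qquad\phi_j^+=s_jw\,\psi(1-y_j),
\]
\[
\Phi_0=\sum_{j\le N}\phi_j^-,\qquad\Phi_i=\sum_{j<i}\phi_j^-+\phi_i^+\quad(1\le i\le N).
\]
We will take $F_m=\Phi_i$ for some $i\ge1$. This function vanishes within distance $w$ of $z_i$. We may therefore take $K_m=z_i+\vartheta(K_{m-1}-z_i)$ with a small $\vartheta>0$.

As $n_0\to\infty$, both $N\sum_js_j$ and $\sum_js_j/w$ tend to zero. So for large $n_0$, every candidate satisfies the gradient bounds in \eqref{eq stage}, and $s_j\le1/(8N)$. Moreover, $n_j\le n_0^2$ and thus $\log\log n_j\le4\ell$. By \eqref{eq Lambda properties} and $g=o(r_K)$, we can fix $n_0$ so large that also
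\begin{equation}\label{eq loss}
\frac{s_jw}2\ge\frac{\kappa_m\sqrt\beta}{64}\,r_K(n_j)\ge m\,g(n_j)\qquad(1\le j\le N).
\end{equation}

{\bf Step 2. The noise.} Differentiating term by term, the gradient of each of $\Phi_0,\dots,\Phi_N$ has the form $\sum_j\mu_j(x)v_j$ with $|\mu_j|\le s_j$. The estimate of type (2) is $\sum_j\zeta_jv_j$. Here the $\zeta_j\in\{\pm\sigma_{n,j}\}$ are conditionally independent with means $\mu_j(X_n)$, and
\[
\sigma_{n,j}=\begin{cases}1/4&n_{j-1}<n\le n_j,\\1/(4N)&\text{otherwise.}\end{cases}
\]
Its norm is at most $1/2$.

Let $P_i$ be the law of the seed and the answers of the reduced oracle when $F_m=\Phi_i$. Consider two laws on $\{\pm\sigma\}$ with means $\mu,\mu'\in[-\sigma/2,\sigma/2]$. Their Kullback--Leibler divergence is at most their $\chi^2$-divergence, which is
\[
(\mu-\mu')^2/(\sigma^2-\mu'^2)\le2(\mu-\mu')^2/\sigma^2 .
\]
The coefficients $\mu_j$ of $\Phi_i$ and $\Phi_0$ agree for $j<i$ and differ by at most $2s_j$ otherwise. By the chain rule, the restrictions of $P_i$ and $P_0$ to the first $n_i$ steps satisfy
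\[
\KL(P_i\|P_0)\le\sum_{j\ge i}\sum_{n\le n_i}\frac{8s_j^2}{\sigma_{n,j}^2}
\le\frac{\beta\log N}2\Big(1+N^2\frac{n_{i-1}}{n_i}+N^2\sum_{j>i}\frac{n_i}{n_j}\Big)\le\beta\log N .
\]

{\bf Step 3. Choice of the candidate.} The events
\[
E_i=\big\{y_j(Y_{n_j})<0\text{ for all }j<i,\quad y_i(Y_{n_i})\ge0\big\}\qquad(1\le i\le N)
\]
are disjoint, so $P_0(E_i)\le1/N$ for some $i$. We set $F_m=\Phi_i$ for this $i$. Since $E_i$ is determined by the first $n_i$ steps, Lemma \ref{lemma kl} with $a=N$ gives
\[
P_i(E_i)\le\beta+1/\log N\le2\beta .
\]
By \eqref{eq coupling}, $E_i$ has probability at most $4\cdot2^{-m}$ in the final problem.

Outside $E_i$, either $\phi_j^-(Y_{n_j})\ge s_jw/2$ for some $j<i$, or $\phi_i^+(Y_{n_i})\ge s_iw/2$. By \eqref{eq loss}, there is then a time $n>T_{m-1}$ with $\Delta(Y_n)\ge m\,g(n)$. The Borel--Cantelli lemma shows that almost surely this happens for all large $m$.
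\end{proof}

\begin{corollary}
There is a method with $\Delta(Y_n)=O(n^{-1/2})$ almost surely for every problem on $K$ if and only if $\sup_{u>0}u^2\log M(u)<\infty$. In this case, averaged SGD is such a method.
\end{corollary}

\begin{proof}
If the supremum is finite, apply Theorem \ref{thm sgd}. Otherwise $\Lambda(\ell)\to\infty$, and Theorem \ref{thm lower} applies to $g(n)=n^{-1/2}$.
\end{proof}

\subsection{Lower bounds: Stationary noise in Hilbert spaces}

The preceding oracle uses the time $n$ to select the direction of its noise. On an infinite-dimensional ball, it can use the progress of the method instead.

\begin{theorem}\label{thm stationary}
Let $K$ be the unit ball of an infinite-dimensional separable Hilbert space, and let $g(n)>0$ with $g(n)=o\big(\sqrt{\log\log n/n}\big)$. For every method, there are a convex function with $1$-Lipschitz gradient and a stationary oracle with $\E[\|G_n\|^4\mid\F_n]\le1$ such that $\limsup_n\Delta(Y_n)/g(n)=\infty$ almost surely.
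\end{theorem}

\begin{proof}
{\bf Setup.} We construct a random problem. Choose integers $N_m$ with $N_{m+1}\ge2N_m$ and $\log N_m\ge2^m$. Further lower bounds on them are imposed below. Let $J_m=\{N_m+1,\dots,2N_m\}$. For an integer $t$ put $n_t=2^{t^2}$, and for $t\in J_m$ put
\[
\tau_t=t^{-2},\qquad s_t=\sqrt{\frac{2^{-m}\log N_m}{32\,n_t}} .
\]
Sums over $t$ run over $\bigcup_mJ_m$. If the $N_m$ are large enough, then $\sum_t\tau_t\le1/10$ and, for $t\in J_m$,
\begin{equation}\label{eq parameters}
s_t\le\tau_t\le2^{-m-4},\qquad n_{t-1}s_t^2\,\tau_t^{-4}<2^{-t},\qquad2^{-m-2}s_t\ge m\,g(n_t).
\end{equation}
The last inequality uses $\log\log n_t\le4\log N_m$.

Let $V_t$ be mutually orthogonal subspaces of large finite dimensions $k_t$. Independently, draw $v_t$ uniformly from the unit sphere of $V_t$ and $I_m$ uniformly from $J_m$. For $t\in J_m$, set $b_t=2^{-m}$ if $t=I_m$ and $b_t=2\tau_t$ otherwise. Define
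\[
f(x)=\sum_ts_t\tau_t\,\psi\Big(\frac{|\langle v_t,x\rangle-b_t|}{\tau_t}\Big).
\]
This function is convex and non-negative, has $1$-Lipschitz gradient and vanishes at $\sum_tb_tv_t\in K$.

Call $t$ \emph{active} at $x$ if $\langle v_t,x\rangle>\tau_t$. If $t$ is not active, the gradient of the $t$-th term is $-s_tv_t$ for either value of $b_t$. At the point $x$, the oracle returns
\[
G=\nabla f(x)+\sum_t\tau_t\gamma_t+\tfrac14\,\zeta\,v_{t(x)} .
\]
Here $\gamma_t\sim\mathcal N(0,\mathrm{Id}_{V_t}/k_t)$ and $\zeta\sim\mathcal N(0,1)$ are drawn independently at each call, and $t(x)$ is the largest active index. The last term is omitted if there is no largest active index. The $L^4$-norm of $G$ is at most $\frac1{10}+3^{1/4}(\frac1{10}+\frac14)<1$.

To \emph{freeze} an index $t$ means to replace the $t$-th term of $\nabla f$ by $-s_tv_t$ and to ignore $t$ in the definition of $t(x)$. This changes the oracle only at points where $t$ is active.

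{\bf Step 1. Directions are not found early.} Let $E$ be the event that $t$ is active at one of the first $n_{t-1}$ queries. We claim that $\P(E)\le2^{-t}$ if $k_t$ is large enough, for any fixed values of all $b_{t'}$ and of the vectors $v_{t'}$ with $t'\ne t$.

Freezing $t$ does not change the probability of $E$, because the two runs agree until $E$ occurs. Let $P$ be the joint law of $v_t$ and the first $n_{t-1}$ steps with $t$ frozen. Let $Q$ be the corresponding law when the term $-s_tv_t$ is deleted as well. Under $Q$, the queries are independent of $v_t$. The bound $\P(\langle v_t,x\rangle>\tau)\le e^{-k_t\tau^2/2}$ for $\|x\|\le1$ and the formula for the divergence between Gaussians give
\[
Q(E)\le n_{t-1}e^{-k_t\tau_t^2/2},\qquad\KL(P\|Q)\le\frac{n_{t-1}s_t^2k_t}{2\tau_t^2}.
\]
Apply Lemma \ref{lemma kl} with $a=e^{k_t\tau_t^2/2}/n_{t-1}$. As $k_t\to\infty$, the resulting bound on $P(E)$ tends to $n_{t-1}s_t^2\tau_t^{-4}$. The claim follows from \eqref{eq parameters}.

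{\bf Step 2. The index $I_m$ is not detected.} Fix $m$ and write $N=N_m$. Let $P_i$ be the law of the experiment given $I_m=i$. Let $P_0$ be its law when $b_t=2\tau_t$ for all $t\in J_m$. These laws include the vectors $v_t$ and the indices $I_{m'}$ with $m'\neq m$. For $i\in J_m$, let $E_i$ be the event that $i$ is the first $t\in J_m$ with $\langle v_t,Y_{n_t}\rangle\ge2^{-m-1}$.

Consider the first $n_i$ steps and freeze all $t>i$. By Step 1, this changes each of $P_i$ and $P_0$ by at most $\sum_{t>i}2^{-t}\le2^{-N}$ in total variation. The two frozen oracles differ only where $i$ is active. There $t(x)=i$, and their means differ by a multiple of $v_i$ of length at most $2s_i$. Their divergence over $n_i$ steps is therefore at most $32s_i^2n_i=2^{-m}\log N$. Lemma \ref{lemma kl} with $a=N$ gives
\[
P_i(E_i)\le2^{-N}+2^{-m}+\frac{N\,\big(P_0(E_i)+2^{-N}\big)}{\log N}.
\]
The events $E_i$ are disjoint. Averaging over $i\in J_m$, we find
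\[
\P(E_{I_m})\le2^{-N}+2^{-m}+2/\log N\le4\cdot2^{-m}.
\]

{\bf Step 3. Conclusion.} Outside $E_{I_m}$, some $t\in J_m$ satisfies $|\langle v_t,Y_{n_t}\rangle-b_t|\ge2^{-m-1}-2\tau_t$. By \eqref{eq parameters},
\[
\Delta(Y_{n_t})\ge s_t\big(2^{-m-1}-\tfrac52\tau_t\big)\ge2^{-m-2}s_t\ge m\,g(n_t).
\]
By the Borel--Cantelli lemma, this occurs for all large $m$ with probability one over the problem and the run. By Fubini's theorem, almost every realization of the problem has the required property.
\end{proof}

\appendix

\section{Two estimates for stochastic gradient descent}

\begin{lemma}\label{lemma truncated}
Assume \eqref{eq oracle} with $q=2$. Let $K'\subseteq K$ be closed and convex, and suppose that all its points lie within distance $\rho$ of $X_1\in K'$. Put
\[
\tilde G_i=G_i1_{\{\|G_i\|^2\le N\}},\qquad X_{i+1}=\Pi_{K'}\big(X_i-\rho N^{-1/2}\tilde G_i\big).
\]
For every $p\ge1$, there is $C_p$ depending only on $p$ such that
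\[
\E\big[(f(\bar X_N)-\min_{K'}f)^p\big]\le C_p\big(\rho/\sqrt N\big)^p .
\]
\end{lemma}

\begin{proof}
Let $z$ minimize $f$ on $K'$, and set
\[
V=\frac1N\sum_{i\le N}\|\tilde G_i\|^2,\qquad\xi_i=\frac{\langle\E[\tilde G_i\mid\F_i]-\tilde G_i,\ X_i-z\rangle}{4\rho\sqrt N}.
\]
Expanding $\|X_{i+1}-z\|^2$ gives $\sum_{i\le N}\langle\tilde G_i,X_i-z\rangle\le\frac12\rho\sqrt N(1+V)$. Moreover, $\|\E[G_i-\tilde G_i\mid\F_i]\|\le N^{-1/2}$ and $\|X_i-z\|\le2\rho$. Hence
\[
0\le f(\bar X_N)-f(z)\le\frac\rho{\sqrt N}\Big(\frac52+\frac V2+4\sum_{i\le N}\xi_i\Big).
\]
We have $|\xi_i|\le1$ and $\E[\xi_i^2\mid\F_i]\le1/(4N)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields $\E\exp(\sum_i\xi_i)\le e^{1/4}$ and $\E e^V\le e^2$. These bounds control all moments.
\end{proof}

\begin{lemma}\label{lemma bounded}
Under the assumptions of Corollary \ref{cor unconstrained}, $\sup_n\|X_n\|<\infty$ almost surely.
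\end{lemma}

\begin{proof}
The set $S=\{x\in\R^d:\Delta(x)\le1\}$ is compact. Let $\rho$ be its diameter, and write $W=\dist(X_n,S)$, $\Delta=\Delta(X_n)$ and $\eta=c/\sqrt n$. If $\Delta>1$ and $x^*$ is a minimizer, then $x^*+(X_n-x^*)/\Delta\in S$. This gives $W\le\rho(\Delta-1)_+$. The subgradient inequality gives $\Delta-1\le CW\sqrt{1+\Delta}$, so $1+\Delta\le C(1+W^2)$.

By Taylor's theorem,
\[
\|a+b\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,b\rangle+C_q\big(\|a\|^{q-2}\|b\|^2+\|b\|^q\big).
\]
With $a=X_n-\Pi_SX_n$ and $b=-\eta G_n$, we obtain
\[
\E\big[\dist(X_{n+1},S)^q\mid\F_n\big]\le W^q-q\eta W^{q-2}(\Delta-1)_++C\eta^2W^{q-2}(1+\Delta)+C\eta^q(1+W^q).
\]
Once $C\eta\le1$, the two middle terms add up to at most $\eta W^{q-2}(2C\eta-W/\rho)\le C'\eta^q$. Thus $U_n=1+\dist(X_n,S)^q$ satisfies $\E[U_{n+1}\mid\F_n]\le(1+C''n^{-q/2})U_n$ for large $n$. The product of these factors converges because $q>2$. By the supermartingale convergence theorem, $U_n$ is almost surely bounded.
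\end{proof}

\end{document}
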